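# Federated Learning with Finite Lifetime Error: Summable Gradients and the Sharp $o(1/\sqrt T)$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that answers requests during training should be judged on every version that clients receive. Han, Wang, Jiao and Huang bound the average squared gradient norm of federated averaging over a fixed horizon $T$, for non-convex losses and time-varying participation probabilities. After tuning, their bound and its later refinements are of order $T^{-1/2}$. Under the same assumptions, we bound the entire infinite run. For constant participation, our algorithm makes $\sum_{t\ge0}\min\{\|\nabla f(\mathbf x_t)\|^4,\|\nabla f(\mathbf x_t)\|^2\}$ finite in expectation, with a dimension-free bound. One run therefore attains $O(T^{-1/2})$ at every horizon, and $o(T^{-1/2})$ on every fixed problem, both almost surely and in expectation. For all $\delta$ at once, its gradient norm exceeds $\delta$ in only $O(\delta^{-4})$ slots in total. We prove that the exponent 4 and the rate $o(T^{-1/2})$ are optimal, and that no predetermined learning-rate schedule gives this rate for federated averaging.

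## I. Introduction

In the system of Han et al. [1], clients train a model by federated learning (FL) and use its successive versions $\mathbf x_0,\mathbf x_1,\ldots$ to answer inference requests. Let $G_t=\|\nabla f(\mathbf x_t)\|$, where $f$ is the global loss. Suppose that client $n$ participates in slot $t$ with probability $q_t^n$, and put $Q_t=\frac1N\sum_n1/q_t^n$. For federated averaging (FedAvg) with $\tau$ local steps and a small learning rate $\eta$, Theorem 1 of [1] gives

$$
\frac1T\sum_{t<T}\mathbb E G_t^2\le \frac{4\Delta}{T\tau\eta}+\frac{6L\eta\tau(\sigma^2+2\epsilon^2)}{T}\sum_{t<T}Q_t. \tag{1}
$$

Here $\Delta$ is the initial gap, $L$ the smoothness constant, $\sigma^2$ the gradient variance, and $\epsilon$ the divergence between clients.

Tuning $\eta$ to $T$ gives the order $T^{-1/2}$, which cannot be improved when the hardest problem is chosen after $T$ [7]. A service, however, faces one problem for an unknown time. An average bound of this order allows the number of slots with a poor model to grow like $\sqrt T$. It also says little about requests concentrated in those slots.

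Gradient descent without noise has a much stronger guarantee, $\sum_{t\ge0}G_t^2\le2L\Delta$.

**Key question:** *Does FL with noisy gradients and partial participation admit a bound on the whole run that retains the optimal rate?*

There are two difficulties.

- **Challenge 1: The required accuracy is not a function of time.** A non-convex gradient can be small for a long period and then grow. Noise must be suppressed during the first period without slowing the response to the second.
- **Challenge 2: Expensive measurements and persistent errors.** Reducing the effect of heterogeneity requires occasional long measurements, during which a poor model may be in service. Their errors persist for many steps, and the noise has only two moments.

For the first challenge, we set the length of each measurement from the previous gradient estimate and its uncertainty. For the second, we schedule long measurements independently of the trajectory and use a median of three to obtain fourth moments.

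Our contributions are the following.

- **Finite lifetime error.** Theorem 1 bounds an infinite sum over all global models, for every participation schedule.
- **Stronger convergence and service guarantees.** Corollary 1 improves (1) at all horizons simultaneously and gives $o(T^{-1/2})$ on every fixed problem. It also covers requests that depend arbitrarily on the training process.
- **Adaptation to easier losses.** Under a Łojasiewicz inequality, the gain over $T^{-1/2}$ is polynomial, without retuning (Theorem 2).
- **Matching lower bounds.** Theorem 3 shows that the leading term and the little-$o$ rate are sharp, and that predetermined learning rates cannot attain that rate.

## II. Related Work

Non-convex FL with general participation probabilities is analyzed in [1]–[3], and FedAvg under weaker variance conditions in [6]. SCAFFOLD [4] removes heterogeneity from the leading term. With $S$ uniformly sampled clients per round, its momentum version [5] attains

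$$
O\left(\sqrt{\frac{L\Delta\sigma^2}{S\tau T}}+\frac{L\Delta}{T}\Big(1+\frac{N^{2/3}}S\Big)\right). \tag{2}
$$

The first term is minimax optimal [7]. *These bounds concern a fixed horizon.* Restarting with doubled horizons removes the need to know $T$, but it revisits poor models infinitely often.

For stochastic gradient descent (SGD) with decreasing steps, the best iterate has squared gradient norm $o(T^{-1/2+a})$ almost surely, for any prescribed $a>0$ [8], [9]. Long-run tail probabilities are studied in [10], and obstacles to last-iterate rates in [11]. Little-$o$ refinements are known for deterministic methods [12]. *We know of no earlier dimension-free summability bound at the critical exponent 4 under bounded variance, even for one client.* Counting poor rounds at all accuracies simultaneously follows the uniform-PAC criterion from reinforcement learning [13].

Our algorithm builds on several existing ideas. The norm test chooses a batch size from the gradient norm [14]. Stochastic trust-region methods tie accuracy to a square-summable radius [15], and their sample complexity is studied in [16]. Gradient differences at several time scales appear in nested and tree-based variance reduction [17], [18], and random refreshes appear in PAGE [19]. The vector median goes back to Nemirovski and Yudin; see [20].

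## III. System Model and Problem Formulation

### A. System Model

There are $N$ clients, and $f=\frac1N\sum_nF_n$. Models lie in $\mathbb R^d$ or in a separable Hilbert space. Let $f^*=\inf f$ and $f(\mathbf x_0)-f^*\le\Delta$. We use the assumption of [1], with $L,\Delta,\sigma>0$.

**Assumption 1.** *For every client $n$:*

- *$\nabla F_n$ is $L$-Lipschitz.*
- *Stochastic gradients of $F_n$ are unbiased and have variance at most $\sigma^2$.*
- *$\|\nabla F_n(\mathbf x)-\nabla f(\mathbf x)\|\le\epsilon$ for all $\mathbf x$.*

Every gradient evaluation uses fresh, independent randomness. A participant makes at most $\tau$ evaluations per slot and uploads one vector. The server knows $L,\Delta,\sigma,\epsilon$. The letter $C$ denotes a universal constant that may change between occurrences.

### B. Client Participation

Clients participate independently, with probabilities $q_t^n\in(0,1]$. The schedule is arbitrary and is revealed one slot at a time. We treat it as deterministic. By conditioning, this covers schedules driven by external costs and request arrivals, as in [1].

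Define the *effective cohort size*

$$
s_t=\frac{N}{Q_t}=\frac{N^2}{\sum_n1/q_t^n}.
$$

Let $M$ be a known upper bound on all ratios $s_t/q_t^n$. Necessarily $M\ge N$, and $M=N^2$ always works. If $q_t^n=q_t$ for all $n$, then $s_t=Nq_t$ and we may take $M=N$.

### C. Problem Formulation

The learning-rate condition printed in [1] involves the average of $q_t^n$. We read it as $\eta\le1/(4L\tau Q_t)$. Some such correction is needed: if $q_t^n$ is tiny and $\sigma,\epsilon$ are smaller still, the model almost never moves, yet the printed condition permits a bound near $4L\Delta/T$.

With this reading, the best value of (1) has order

$$
\frac{\sqrt{L\Delta(\sigma^2+\epsilon^2)\sum_{t<T}Q_t}}{T}+\frac{L\Delta}{T}\max_{t<T}Q_t. \tag{3}
$$

We seek instead to bound the *lifetime error*

$$
\Phi=\sum_{t=0}^\infty\phi_t,\qquad \phi_t=\frac{s_tG_t^4}{V+(s_t+B)G_t^2}, \tag{4}
$$

with parameters $V,B>0$ as small as possible. The summand is quadratic in large gradients and quartic in small ones.

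## IV. Algorithm Design and Analysis

Section IV-A gives the measurement procedure and Section IV-B the algorithm. We prove the main theorem in Section IV-C and derive its consequences in Sections IV-D and IV-E.

### A. Measuring an Average over Clients

Suppose that client $n$, whenever it participates, reports a fresh unbiased estimate of a fixed vector $\mathbf u_n$, with variance at most $\varsigma^2$. We want to estimate $\bar{\mathbf u}=\frac1N\sum_n\mathbf u_n$.

A *window of size $b$* consists of consecutive slots and ends as soon as their $s_t$ sum to at least $b$. For a window $W$, let $K_n$ be the number of reports from client $n$, and let $\hat{\mathbf u}_n$ be their average. The window's estimate is

$$
\frac1N\sum_{n:K_n\ge1}\frac{\hat{\mathbf u}_n}{\pi_n},\qquad \pi_n=1-\prod_{t\in W}(1-q_t^n).
$$

A *measurement of size $b$* runs three such windows in succession. It returns one member of the closest pair among their estimates.

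**Lemma 1.** *If $\|\mathbf u_n\|\le D$ for all $n$, the error $\boldsymbol\xi$ of a measurement of size $b$ satisfies*

$$
\mathbb E\|\boldsymbol\xi\|^4\le243\Big(\frac{3\varsigma^2}{b}+\omega(b)D^2\Big)^2,
$$

*where*

$$
\omega(b)=\frac1{M(e^{b/M}-1)}\le\min\Big\{\frac1b,\frac{24M^3}{b^4}\Big\}. \tag{5}
$$

**Proof.** Fix a window, and put $s=\sum_{t\in W}s_t\ge b$ and $\Lambda_n=\sum_{t\in W}q_t^n$. Cauchy–Schwarz gives $s^2\le\Lambda_n\sum_{t\in W}s_t^2/q_t^n$. Together with the definitions of $s_t$ and $M$, this yields

$$
\frac1{N^2}\sum_n\frac1{\Lambda_n}\le\frac1s,\qquad \Lambda_n\ge\frac sM. \tag{6}
$$

The window's estimate is unbiased. By independence across clients, its variance is at most

$$
\frac1{N^2}\sum_n\left[\frac{\varsigma^2}{\pi_n^2}\mathbb E[K_n^{-1};K_n\ge1]+\Big(\frac1{\pi_n}-1\Big)D^2\right].
$$

The expectation here is at most $\pi_n$. It is also at most

$$
2\,\mathbb E\frac1{K_n+1}=2\int_0^1\prod_{t\in W}(1-q_t^ny)\,dy\le\frac2{\Lambda_n}.
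$$

Use the first bound when $\Lambda_n\le2$ and the second otherwise. Since $\pi_n\ge1-e^{-\Lambda_n}$, the first term in the bracket is at most $3\varsigma^2/\Lambda_n$. Also $1/\pi_n-1\le1/(e^{\Lambda_n}-1)$, and $y/(e^y-1)$ is decreasing. By (6), the variance is at most $3\varsigma^2/b+\omega(b)D^2$.

Let $E_1,E_2,E_3$ be the three independent error norms, and let $E_{(2)}$ be their median. The closest pair is at distance at most $2E_{(2)}$ and contains an estimate with error at most $E_{(2)}$. Hence $\|\boldsymbol\xi\|\le3E_{(2)}$. Taking expectations in $E_{(2)}^4\le\sum_{i<j}E_i^2E_j^2$ proves the claim. ∎

### B. Algorithm Design

The algorithm has two modes. In the *plain mode*, a participant evaluates gradients only at the current model. In the *nested mode*, which requires $\tau\ge2$, it may also use one earlier global model. With $J=\lceil\log_4M\rceil$, the parameters in (4) are:

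| Mode | $V$ | $B$ |
|---|---|---|
| Plain | $\sigma^2/\tau+\epsilon^2$ | $1$ |
| Nested | $\sigma^2/\tau$ | $2^J+(J+1)^3\epsilon^2/(L\Delta)$ |

Let $\Gamma\ge1$ be a sufficiently large universal constant. For the nested mode, put $d_0=\epsilon+\sqrt{2L\Delta}$ and, for $i\ge0$,

$$
a_i=2^{-i/4}+2^{-|i-J|/4}+\frac{\mathbf 1\{i\le J\}}{J+1},\qquad w_i=\Gamma2^ia_i,\qquad \omega_i=\omega(w_iB).
$$

Note that $\sum_ia_i<19$.

A report of a gradient averages $\tau$ evaluations, so $\varsigma^2=\sigma^2/\tau$. A report of a gradient difference uses $\lfloor\tau/2\rfloor$ evaluations at each point, so $\varsigma^2\le6\sigma^2/\tau$.

**Algorithm 1.** Set $\mathbf z_0=\mathbf x_0$ and $r_0^2=2L\Delta$. Run epochs $k=0,1,\ldots$. In every slot $t$ of epoch $k$, the global model is $\mathbf x_t=\mathbf z_k$.

1. Set $b_k=B+V/r_k^2$.

2. Compute a gradient estimate $\mathbf m_k$ and an uncertainty $v_k>0$.

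   *Plain mode.* Let $\mathbf m_k$ be a measurement of size $\Gamma b_k$ with $\mathbf u_n=\nabla F_n(\mathbf z_k)$. Set $v_k=r_k^2/\sqrt\Gamma$.

   *Nested mode.* Draw an independent level $i_k$ with $\mathbb P(i_k=i)=2^{-i-1}$. The *parent* $p$ is the latest earlier epoch with $i_p>i_k$.

   - If it exists, set $\mathbf u_n=\nabla F_n(\mathbf z_k)-\nabla F_n(\mathbf z_p)$ and $D_k=\sum_{j=p}^{k-1}\|\mathbf m_j\|$.
   - Otherwise, set $\mathbf u_n=\nabla F_n(\mathbf z_k)$ and $D_k=d_0+\sum_{j<k}\|\mathbf m_j\|$, and interpret $\mathbf m_p,v_p$ as zero.

   Let $\mathbf m_k$ be $\mathbf m_p$ plus a measurement of size $w_{i_k}b_k$. Set
   $$
   \nu_k=r_k^2/w_{i_k}+\omega_{i_k}D_k^2,\qquad v_k=v_p+\nu_k/a_{i_k}.
   $$

3. Update
   $$
   \mathbf z_{k+1}=\mathbf z_k-\mathbf m_k/L,\qquad r_{k+1}^2=\|\mathbf m_k\|^2+v_k.
   $$

The algorithm uses neither a horizon nor a target accuracy.

### C. Finite Lifetime Error

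**Theorem 1.** *Under Assumption 1, for every participation schedule and in either mode, Algorithm 1 satisfies*

$$
\mathbb E\sum_{t=0}^\infty\frac{s_t\|\nabla f(\mathbf x_t)\|^4}{V+(s_t+B)\|\nabla f(\mathbf x_t)\|^2}\le CL\Delta. \tag{7}
$$

**Proof.** It suffices to bound the first $T$ terms uniformly in $T$. Setting all probabilities to 1 from slot $T$ onward changes neither these terms nor the validity of $M$. We may therefore assume that every epoch ends.

Given the past and the current level, the windows of an epoch are deterministic. Thus Lemma 1 applies conditionally in each epoch. Write

$$
g_k=\|\nabla f(\mathbf z_k)\|,\qquad \mathbf e_k=\mathbf m_k-\nabla f(\mathbf z_k),
$$

$$
R_k=r_k^2+\frac{g_k^4}{r_k^2},\qquad U_k=v_k+\frac{\|\mathbf e_k\|^4}{v_k},\qquad X_K=\sum_{k<K}\mathbb ER_k.
$$

Then $g_k^2\le R_k/2$ and $\|\mathbf e_k\|^2\le U_k/2$. Smoothness gives $g_0^2\le2L\Delta$, so $R_0\le4L\Delta$.

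**Step 1: A pathwise inequality.** The descent lemma gives

$$
f(\mathbf z_{k+1})\le f(\mathbf z_k)+\frac{\|\mathbf e_k\|^2-g_k^2}{2L}.
$$

Sum this and use $\|\mathbf m_k\|^2\le2g_k^2+2\|\mathbf e_k\|^2$. For $K\le K'$, we get

$$
\sum_{k=K}^{K'-1}\|\mathbf m_k\|^2\le4L(f(\mathbf z_K)-f^*)+2\sum_{k=K}^{K'-1}U_k.
$$

Smoothness also gives

$$
g_{k+1}\le g_k+\|\mathbf m_k\|\le2\|\mathbf m_k\|+\|\mathbf e_k\|. \tag{8}
$$

Hence $g_{k+1}^4\le128\|\mathbf m_k\|^4+8\|\mathbf e_k\|^4$. By the definition of $r_{k+1}$, it follows that $R_{k+1}\le129\|\mathbf m_k\|^2+8U_k$. Therefore

$$
\sum_{k=K}^{K'}R_k\le R_K+516L(f(\mathbf z_K)-f^*)+266\sum_{k=K}^{K'-1}U_k. \tag{9}
$$

In Steps 2 and 3 we prove, with $C$ independent of $\Gamma$, that

$$
\sum_{k<K}\mathbb EU_k\le C\Gamma^{-1/2}(L\Delta+X_K). \tag{10}
$$

**Step 2: Errors in the plain mode.** Apply Lemma 1 with $D=\epsilon+g_k$ and $\omega(b)\le1/b$. Writing $\mathbb E_k$ for expectation given the past at the start of epoch $k$, we obtain

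$$
\mathbb E_k\|\mathbf e_k\|^4\le243\Big(\frac{3(V+g_k^2)}{\Gamma b_k}\Big)^2\le243\Big(\frac{3(r_k^2+g_k^2)}\Gamma\Big)^2. \tag{11}
$$

Since $v_k=r_k^2/\sqrt\Gamma$, this gives $\mathbb E_kU_k\le C\Gamma^{-1/2}R_k$, and (10) follows.

**Step 3: Errors in the nested mode.** We have $\|\nabla F_n(\mathbf z_0)\|\le d_0$, and step $j$ changes $\nabla F_n$ by at most $\|\mathbf m_j\|$. Thus $\|\mathbf u_n\|\le D_k$ in epoch $k$. By Lemma 1, the error $\boldsymbol\xi_k$ of that epoch's measurement satisfies

$$
\mathbb E_k[\|\boldsymbol\xi_k\|^4\mid i_k]\le243(18\nu_k)^2. \tag{12}
$$

Let $\mathcal C_k$ consist of $k$, its parent, its parent's parent, and so on. Then

$$
\mathbf e_k=\sum_{j\in\mathcal C_k}\boldsymbol\xi_j,\qquad v_k=\sum_{j\in\mathcal C_k}\frac{\nu_j}{a_{i_j}}.
$$

The levels in $\mathcal C_k$ are distinct, so their weights sum to less than 19. Two applications of Cauchy–Schwarz give

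$$
\|\mathbf e_k\|^4\le19^2\Big(\sum_{j\in\mathcal C_k}\frac{\|\boldsymbol\xi_j\|^2}{a_{i_j}}\Big)^2\le19^2v_k\sum_{j\in\mathcal C_k}\frac{\|\boldsymbol\xi_j\|^4}{a_{i_j}\nu_j}.
$$

Consequently,

$$
U_k\le\sum_{j\in\mathcal C_k}\frac{\nu_j+19^2\|\boldsymbol\xi_j\|^4/\nu_j}{a_{i_j}}.
$$

For $j\le k$, we have $j\in\mathcal C_k$ exactly when $i_{j+1},\ldots,i_k$ are all smaller than $i_j$. Later levels are independent of everything through epoch $j$. Given that history, the expected number of sets $\mathcal C_k$ containing $j$ is therefore $2^{i_j}$.

Let $D_{j,i}$ be the value that $D_j$ takes if $i_j=i$. It is determined before $i_j$ is drawn, as is $r_j$. Using (12) and then averaging over $i_j$, we get

$$
\sum_{k<K}\mathbb EU_k\le C\sum_{j<K}\mathbb E\frac{2^{i_j}\nu_j}{a_{i_j}}
\le C\sum_{i\ge0}\Big(\frac{X_K}{w_ia_i}+\frac{\omega_i}{a_i}\sum_{j<K}\mathbb ED_{j,i}^2\Big). \tag{13}
$$

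To bound the last sum, observe that

$$
D_{0,i}=d_0,\qquad D_{j+1,i}=\mathbf 1\{i_j\le i\}D_{j,i}+\|\mathbf m_j\|.
$$

Put $\theta=\mathbb P(i_j>i)=2^{-i-1}$. The inequality $(x+y)^2\le(1+\theta/2)x^2+(1+2/\theta)y^2$ gives

$$
\mathbb ED_{j+1,i}^2\le(1-\theta/2)\,\mathbb ED_{j,i}^2+(3/\theta)\,\mathbb E\|\mathbf m_j\|^2.
$$

Since $\|\mathbf m_j\|^2\le R_{j+1}$, unrolling and summing yields

$$
\sum_{j<K}\mathbb ED_{j,i}^2\le4\cdot2^id_0^2+24\cdot4^iX_K. \tag{14}
$$

It remains to bound three numerical series. First,

$$
\sum_i\frac1{w_ia_i}\le\frac1\Gamma\sum_i2^{-i/2}\le\frac4\Gamma.
$$

Second, use the first bound in (5) for $i\le J$ and the second for $i>J$. Since $M\le4^J$, $B\ge2^J$ and $a_i\ge2^{-|i-J|/4}$,

$$
\frac{4^i\omega_i}{a_i}\le\frac{2^J}{\Gamma B}\times
\begin{cases}2^{-(J-i)/2},&i\le J,\\ 24\cdot2^{-3(i-J)/4},&i>J.\end{cases} \tag{15}
$$

Thus $\sum_i4^i\omega_i/a_i\le C/\Gamma$.

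Third, for $i\le J$ we have $2^i\omega_i/a_i\le1/(\Gamma Ba_i^2)\le(J+1)^2/(\Gamma B)$. Using (15) for $i>J$, we find

$$
d_0^2\sum_i\frac{2^i\omega_i}{a_i}\le\frac{C(\epsilon^2+L\Delta)(J+1)^3}{\Gamma B}\le\frac{CL\Delta}\Gamma.
$$

The last step uses the definition of $B$ and $(J+1)^3\le C2^J$. Substituting (14) and these three bounds into (13) proves (10).

**Step 4: From epochs to slots.** Fix $\Gamma\ge192^2$ so that $266C\Gamma^{-1/2}\le1/2$ for the constants in (10) and in Step 2. Then (9) gives

$$
X_{K+1}\le520L\Delta+\tfrac12(L\Delta+X_K).
$$

By induction,

$$
\sum_{k\ge0}\mathbb ER_k\le1041L\Delta. \tag{16}
$$

In epoch $k$, the last slot of each window contributes $\phi_t\le g_k^2\le R_k$. Every slot of the epoch also satisfies $\phi_t\le s_tg_k^4/(V+Bg_k^2)$, and

$$
b_k\frac{g_k^4}{V+Bg_k^2}
=\frac{Bg_k^2}{V+Bg_k^2}\,g_k^2+\frac{V}{V+Bg_k^2}\,\frac{g_k^4}{r_k^2}\le R_k.
$$

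Write the window size as $W_kb_k$, where $W_k$ is $\Gamma$ or $w_{i_k}$. Before the last slot of a window, the $s_t$ sum to less than $W_kb_k$. Hence

$$
\sum_{t\text{ in epoch }k}\phi_t\le3(1+W_k)R_k. \tag{17}
$$

Finally, $W_k$ is independent of $R_k$, and $\mathbb EW_k\le10\Gamma$. Summing (17) and using (16) proves the theorem. ∎

The plain mode uses smoothness only of $f$. The nested mode uses the divergence bound only at $\mathbf x_0$.

### D. Convergence and Service Guarantees

**Corollary 1.** *In either mode, the variable $\Phi$ of (4) has $\mathbb E\Phi\le CL\Delta$, and the following hold.*

*(a) For all weights $\mu_t\ge0$, which may depend on the entire run,*

$$
\sum_t\mu_tG_t^2\le\sqrt{\Phi V\sum_t\frac{\mu_t^2}{s_t}}+\Phi\sup_t\mu_t\Big(1+\frac B{s_t}\Big). \tag{18}
$$

*(b) For every $T\ge1$,*

$$
\frac1T\sum_{t<T}\mathbb EG_t^2\le C\left[\frac1T\sqrt{\frac{L\Delta V}{N}\sum_{t<T}Q_t}+\frac{L\Delta}T\Big(1+\frac BN\max_{t<T}Q_t\Big)\right]. \tag{19}
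$$

*(c) Suppose that $s_t\ge s>0$ for all $t$. Then $\frac1T\sum_{t<T}G_t^2=o(T^{-1/2})$, both almost surely and in expectation. Moreover, for all $\delta>0$ simultaneously,*

$$
\#\{t\ge0:G_t\ge\delta\}\le\Phi\Big(\frac V{s\delta^4}+\frac{1+B/s}{\delta^2}\Big). \tag{20}
$$

*(d) If $\sum_ts_t=\infty$, then $G_t\to0$ almost surely.*

**Proof.** By (4), $G_t^4=\phi_tV/s_t+\phi_t(1+B/s_t)G_t^2$. Solving this quadratic gives

$$
G_t^2\le\sqrt{\phi_tV/s_t}+\phi_t(1+B/s_t). \tag{21}
$$

Cauchy–Schwarz proves (a). Taking $\mu_t=\mathbf 1\{t<T\}/T$ and applying Jensen's inequality proves (b).

For (c), put $\Phi_{T_0}=\sum_{t\ge T_0}\phi_t$. By (21),

$$
\sum_{t=T_0}^{T-1}G_t^2\le\sqrt{TV\Phi_{T_0}/s}+(1+B/s)\Phi_{T_0}.
$$

The first $T_0$ terms have finite expectation, and $\Phi_{T_0}\to0$ almost surely and in expectation. Divide by $\sqrt T$, let $T\to\infty$, and then let $T_0\to\infty$. Inequality (20) holds because $\phi_t$ increases with both $s_t$ and $G_t$.

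In (d), every epoch ends, and (16) implies $g_k\to0$ almost surely. ∎

**Comparison with earlier bounds.** In the plain mode, (19) improves the first term of (3) by a factor of order at least $\sqrt N$, and its second term is of no larger order. In the nested mode with $q_t^n=q$ and $S=Nq$, it becomes

$$
O\left(\sqrt{\frac{L\Delta\sigma^2}{S\tau T}}+\frac{L\Delta}T\Big(1+\frac{\sqrt N}S\Big)+\frac{\epsilon^2\log^3(2N)}{ST}\right).
$$

Thus a finite lifetime error is compatible with the optimal leading term of (2). The last term pays for starting without any information from the clients.

**Insights on service provisioning.** Let $\mu_t$ count all requests answered with version $\mathbf x_t$, including those answered later by clients with an outdated model. Then (18) bounds the realized total error under any download and service policy. For example, under constant participation, any $n$ slots have expected total error $O(\sqrt n)$, even if they are selected after seeing the run. Bounds (1) and (2) give only $O(\sqrt T)$ for this quantity.

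### E. Faster Rates without Retuning

Under a Łojasiewicz inequality, SGD converges faster if its learning rates are tuned to that inequality [21]. Algorithm 1 needs no such information.

**Theorem 2.** *In addition to Assumption 1, suppose that $s_t\ge s>0$ and that $f(\mathbf x)-f^*\le\lambda\|\nabla f(\mathbf x)\|^\alpha$ for all $\mathbf x$, where $0<\alpha\le2$. Then the plain mode satisfies*

$$
\frac1T\sum_{t<T}\mathbb EG_t^2=\begin{cases}O(T^{-2/(4-\alpha)}),&\alpha<2,\\ O(T^{-1}\log T),&\alpha=2.\end{cases}
$$

*The implied constants depend on the problem parameters but not on $T$ or the dimension.*

**Proof.** Let $\rho_K=\sum_{k\ge K}\mathbb ER_k$. By (9) and Step 2,

$$
\rho_K\le2\,\mathbb ER_K+1032L\lambda\,\mathbb Eg_K^\alpha=O\big((\mathbb ER_K)^{\alpha/2}\big),
$$

where we used Jensen's inequality and (16). Hence $\rho_K-\rho_{K+1}\ge c\rho_K^{2/\alpha}$ for some $c>0$.

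If $\alpha=2$, then $\rho_K$ decays geometrically. If $\alpha<2$, convexity shows that $\rho_K^{1-2/\alpha}$ increases by at least $c(2/\alpha-1)$ at each step. Thus $\rho_K=O(K^{-\alpha/(2-\alpha)})$.

Next, put $y_k=\mathbb E[g_k^2/r_k^2]$. By (8) and (11),

$$
y_{k+1}\le8+2\,\mathbb E[\|\mathbf e_k\|^2/v_k]\le8+96\Gamma^{-1/2}(1+y_k).
$$

Since $y_0\le1$ and $\Gamma\ge192^2$, we have $y_k\le17$ for all $k$.

Epoch $k$ has at most $3(1+\Gamma b_k/s)$ slots. The first $K$ epochs therefore contribute $O(K)$ to $\sum_t\mathbb EG_t^2$. By (17) and (21), the remaining slots before $T$ contribute $O(1+\sqrt{T\rho_K})$. Choose $K=\lceil T^{(2-\alpha)/(4-\alpha)}\rceil$ if $\alpha<2$, and a sufficiently large multiple of $\log T$ if $\alpha=2$. ∎

## V. Lower Bounds

In this section, an algorithm may be randomized and may communicate arbitrarily. It learns about the losses only through the participants' stochastic gradients. We use the following result, in the in-probability form established in the proof of Theorem 3 of Arjevani et al. [7].

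**Fact 1.** *There are universal $c_0,c_1>0$ with the following property. For $0<\delta\le c_1\min\{\sigma,\sqrt{L\Delta}\}$, there is a distribution over finite-dimensional $L$-smooth functions with initial gap at most $\Delta$, equipped with unbiased gradient oracles of variance at most $\sigma^2$. For every randomized algorithm, with probability at least $1/2$, all of its first $c_0L\Delta\sigma^2/\delta^4$ queries have gradient norm greater than $\delta$.*

**Theorem 3.** *Fix $L,\Delta,\sigma>0$, $\epsilon\ge0$, $N$ and $\tau$, and let $q_t^n=q$.*

*(a) Let $\psi\ge0$ be nondecreasing. If an algorithm satisfies $\mathbb E\sum_t\psi(G_t)\le1$ on all problems obeying Assumption 1 with gap at most $\Delta$, then for all sufficiently small $\delta$,*

$$
\psi(\delta)\le C\,\frac{Nq\tau\,\delta^4}{L\Delta\sigma^2}.
$$

*(b) For every algorithm and every positive sequence $h(T)\to0$, there is a single such problem on $\ell_2$ with*

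$$
\limsup_{T\to\infty}\frac1{h(T)\sqrt T}\sum_{t<T}\mathbb EG_t^2=\infty.
$$

*(c) Let $N=\tau=q=1$. For FedAvg with any deterministic positive learning rates $(\eta_t)$, there is a single such problem, convex and one-dimensional, with*

$$
\limsup_{T\to\infty}\frac1{\sqrt T}\sum_{t<T}\mathbb EG_t^2>0.
$$

Part (a) matches the nested mode of Theorem 1 up to a universal constant as $\delta\to0$. Part (b) shows that $o(T^{-1/2})$ cannot be replaced by any specified faster rate in Hilbert space. Part (c) shows that a decaying learning rate in (1) cannot give our result.

**Proof.** In every construction, all clients have the same loss, so the divergence is zero.

*(a)* Draw the loss from Fact 1, with $\delta$ small enough that $n=c_0L\Delta\sigma^2/\delta^4\ge2$. Fix $t\le n/(8Nq\tau)$. By Markov's inequality, with probability at least $3/4$, at most $n/2$ evaluations precede slot $t$. Regard $\mathbf x_t$ as one further query. Fact 1 gives $\mathbb P(G_t>\delta)\ge1/4$. Summing over these $t$ yields $1\ge\psi(\delta)n/(32Nq\tau)$.

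*(b)* Choose increasing integers $T_j$, $j\ge1$, with $h(T_j)\le4^{-j}$, and set

$$
\delta_j^2=2^{-j}\sqrt{\frac{c_0L\Delta\sigma^2}{(N\tau+1)T_j}}.
$$

For sufficiently large $T_j$, Fact 1 applies with gap $2^{-j}\Delta$, variance $2^{-j}\sigma^2$ and accuracy $\delta_j$. Draw the corresponding functions $f_j$ independently. On orthogonal blocks of $\ell_2$, with $\mathbf x_0=0$, define

$$
f(\mathbf x)=\sum_j\big(f_j(\mathbf x^{(j)})-\inf f_j\big).
$$

The $j$th term is at most $2^{1-j}\Delta+L\|\mathbf x^{(j)}\|^2$, so the sum is finite. The function $f$ is $L$-smooth and has gap at most $\Delta$. The product of the independent block oracles has variance at most $\sigma^2$.

An algorithm for $f$ gives one for $f_j$ by simulating the other blocks. Counting the global models as queries, it makes at most $(N\tau+1)T_j$ queries in $T_j$ slots. Hence the event $\mathcal E_j=\{G_t>\delta_j\text{ for all }t<T_j\}$ has probability at least $1/2$, averaged over the problem.

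By the reverse Fatou lemma, some fixed problem has $\mathbb P(\mathcal E_j)\ge1/4$ for infinitely many $j$. For these $j$, we have $\sum_{t<T_j}\mathbb EG_t^2\ge T_j\delta_j^2/4$. The ratio in (b) is then at least a positive constant times $2^j$.

*(c)* Rescale so that $L=\sigma=1$, and put $H_T=\sum_{t<T}\eta_t$.

**Case 1: $\limsup_TH_T/\sqrt T>0$.** Take $f(x)=x^2/2$, $x_0^2=2\Delta$, and additive noise of variance 1. Then $u_t=\mathbb EG_t^2$ satisfies

$$
u_{t+1}=(1-\eta_t)^2u_t+\eta_t^2\ge\frac{u_t}{1+u_t}.
$$

In particular, $\log(u_{t+1}/u_t)\ge-u_t$. We claim that

$$
\eta_t\le5u_t+u_{t+1}+\log(u_{t+1}/u_t).
$$

This is immediate if $\eta_t\le4u_t$. If $\eta_t\ge1$, it follows from $u_{t+1}\ge\eta_t$. Otherwise, $u_{t+1}/u_t\ge1+2\eta_t\ge e^{\eta_t}$.

Summing and using $\log u_T\le u_T$ gives $H_T\le7\sum_{t\le T}u_t-\log u_0$. This proves (c) in the first case.

**Case 2: $H_T=o(\sqrt T)$.** Choose $0=T_0<T_1<\cdots$ with

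$$
\sum_{j\ge1}\frac{1+H_{T_j}}{\sqrt{T_j}}\le\Delta.
$$

If $\eta_t\ge1$ infinitely often, also require $\eta_{T_j-1}\ge1$ for every $j\ge1$. Otherwise, require $\eta_t<1$ for all $t\ge T_1$.

Put $\beta_t=T_j^{-1/4}$ for $T_{j-1}\le t<T_j$. Starting from $x_0=0$ and $y_0=\beta_0$, define

$$
x_{t+1}=x_t+\eta_ty_t,\qquad y_{t+1}=\max\{\beta_{t+1},(1-\eta_t)y_t\}.
$$

Then $y_t\ge\beta_t$ and $0\le y_t-y_{t+1}\le x_{t+1}-x_t$. Let $y_\infty=\lim y_t$.

Let $-f'$ interpolate the points $(x_t,y_t)$ linearly and equal $y_0$ on the negative axis. If $x_t$ has a finite limit, let $-f'$ decrease beyond that limit at unit rate until it reaches zero. The function $f$ is convex and 1-smooth, and FedAvg with exact gradients generates $(x_t)$.

By the choice of the $T_j$, at every $t$ we have $y_t=\beta_t$ or $\eta_t<1$. In either case, the recursion gives

$$
\eta_ty_t^2\le\eta_t\beta_t^2+y_t^2-y_{t+1}^2.
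$$

Therefore

$$
f(0)-f^*\le\sum_t\eta_ty_t^2+\frac{y_\infty^2}2\le y_0^2+\sum_j\frac{H_{T_j}}{\sqrt{T_j}}\le\Delta.
$$

Finally, $\sum_{t<T_j}G_t^2\ge\sqrt{T_j}$ for every $j$. ∎

## VI. Conclusion

We replaced the fixed-horizon bound of [1] by a finite bound on the whole training run, under the same assumptions on the losses. It controls the total error of the models in service and gives the sharp rate $o(T^{-1/2})$ on each fixed problem.

The result requires an adaptive algorithm with known problem constants, and its universal constants are not optimized. We proved optimality of the leading term for equal, constant participation probabilities. The best lifetime bound for unequal probabilities, and the best value of $B$, are not determined here.
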